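# Entropic Barriers on the Global Minima Manifold of Overparameterized Neural Networks: Exchange Times and a Critical Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-layer network, one spare neuron joins all permuted global minima by paths of zero loss. We ask how long noisy training takes to travel along these paths. For Langevin dynamics at inverse temperature $\beta\to\infty$, with input dimension $d\ge3$, scalar output and $h$ spare neurons, we study the time a student neuron needs to move from one teacher neuron to another. This time is of order $\beta^{(d-2)/4}$ for $h=1$, and it keeps exactly this order up to $h\approx2^{d/4}$. At a critical number of spare neurons, at most $8^d$, the exponent falls to $O(\sqrt d)$. As $h\to\infty$ it rises again and tends to $d/4$, its supremum over all widths. At low temperature, a vastly overparameterized network therefore exchanges its neurons more slowly than a network with a single spare neuron.

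## 1. Introduction

Şimşek et al. (2021) described the zero-loss set of a student network of width $m=r+h$ that learns a teacher of width $r$. It is a union of $T(r,m)$ affine subspaces, and it is connected once $h\ge1$. The connecting move is simple. A *silent* neuron, one with zero output weight, travels to an active neuron and takes over its output weight, which sets the other neuron free.

This move costs no loss, so noise might be expected to perform it often. However, the subspaces are not equally thick. If the network function may deviate by $\varepsilon$, a silent neuron has a volume of order $\varepsilon$ available, whereas a duplicate neuron has only $\varepsilon^{d/2}$. Further spare neurons open many other routes, because they can cancel each other's errors. In this work, we determine how these routes affect the time needed to exchange neurons.

### 1.1 Main Contributions

1. At every width with $h\ge1$, the exchange time is at most $\beta^{d/4+o(1)}$ (Theorem 4.1).
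2. For $h=1$ it is of order $\beta^{(d-2)/4}$, and exponentially many further neurons change only the constant (Theorem 4.2).
3. There is a width at which it is $O(\beta^{\sqrt{d/2}+3/2})$ (Theorem 4.3).
4. For large $h$ the exponent increases towards $d/4$. The spare neurons condense on one teacher neuron, and the relaxation time is at least a power of $\beta$ whose exponent tends to $(d+1)/2$ (Theorem 4.4).

For example, when $d=200$ the exponent equals $49.5$ for all $1\le h\le2^{49}-2$, is at most $11.5$ at the critical width, and tends to $50$.

### 1.2 Related Work

Connectivity theorems construct low-loss paths or bound their complexity (Nguyen, 2019; Kuditipudi et al., 2019; Lin et al., 2024), but give no crossing times. When the minima form a smooth connected manifold and a Polyak–Łojasiewicz condition holds, the relaxation time stays bounded as $\beta\to\infty$ (Gong et al., 2025). Here the subspaces intersect, and the loss is degenerate across some of them (Zhang et al., 2023). Entropic barriers are a classical idea (Zwanzig, 1992). Di Carlo et al. (2025) observed them experimentally along low-loss paths of neural networks.

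Volumes near global minima are the subject of singular learning theory (Watanabe, 2009). We borrow its reduction of the loss to moments (Aoyagi & Watanabe, 2005). The upper bound in Proposition 3.4(ii) is of a type familiar there; see Kurumadani (2026) for recent bounds. The comparison of $\varepsilon$ with $\varepsilon^{d/2}$ also decides whether an overfitted mixture empties or duplicates its spare components (Rousseau & Mengersen, 2011). Kobialka et al. (2026) and Rügamer (2026) study posteriors over duplicated ReLU neurons. These works concern equilibrium.

We use capacities (Bovier & den Hollander, 2015) and a continuous version of canonical paths (Diaconis & Stroock, 1991). To our knowledge, neither the exchange exponent nor its dependence on the width has been determined before.

**Notation.** We set $\varepsilon=\beta^{-1/2}$. The symbols $\lesssim$, $\asymp$, $O$ and $o$ refer to $\varepsilon\to0$ with the network fixed, unless another variable is indicated. The Dirac mass at $u$ is $[u]$.

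## 2. Langevin Dynamics and Transition Times

In this section, $L\ge0$ is any smooth loss on a compact convex body $\Omega$. The dynamics $d\theta=-\beta\nabla L\,dt+\sqrt2\,dB$, reflected at the boundary, has the stationary law $\pi=Z^{-1}e^{-\beta L}d\theta$. In these units, free diffusion crosses $\Omega$ in a time of order one. Let $\mathcal E(F)=\int|\nabla F|^2d\pi$ for $F\in C^1$.

**Definition 2.1.** The ***transition time*** between disjoint closed sets $A,A'$ and the ***relaxation time*** are
$$\tau(A,A')=\frac1{\inf\{\mathcal E(F):F|_A=1,\ F|_{A'}=0\}},\qquad \tau_{\rm rel}=\sup_F\frac{\operatorname{Var}_\pi F}{\mathcal E(F)}.$$

The infimum is the capacity. Transition path theory interprets it as the long-run number of passages from $A$ to $A'$ per unit time (E & Vanden-Eijnden, 2006). The relaxation time is the inverse spectral gap. We use only the variational definitions.

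**Lemma 2.1.** *Let $\Gamma_t$ be a random piecewise $C^1$ path from $A$ to $A'$ in $\Omega\cap\{L\le C\varepsilon^2\}$. If its speed is at most $v(t)$ and $\Gamma_t$ has a density at most $p(t)$, then $\tau(A,A')\le e^CZ\big(\int v\sqrt p\,dt\big)^2$.*

*Proof.* For admissible $F$, the Cauchy–Schwarz inequality gives
$$1\le\int v\,\mathbb E|\nabla F(\Gamma_t)|\,dt\le\big(e^CZ\mathcal E(F)\big)^{1/2}\int v\sqrt p\,dt.\qquad\blacksquare$$

**Lemma 2.2.** *Suppose that every zero of $L$ in a compact set $X\subset\Omega$ has a neighborhood $U$ with $\operatorname{vol}(U\cap\{L\le\varepsilon^2\})\lesssim\varepsilon^\lambda$. Then $\int_Xe^{-\beta L}\lesssim\varepsilon^\lambda$.*

*Proof.* By compactness, the volume bound holds for $X$. Now use $\int_Xe^{-\beta L}=\int_0^\infty\operatorname{vol}(X\cap\{L\le s\varepsilon^2\})e^{-s}ds$. ∎

Taking $X=\Omega$ bounds $Z$. Taking $X=\operatorname{supp}\nabla F$ bounds $Z\mathcal E(F)$ for a fixed function $F$.

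## 3. Foundations: Groups of Neurons in 2-Layer Networks

Fix $d\ge3$, $r\ge2$ and $m=r+h$. Let $\mu$ be the input distribution, and let $\phi(w)\in L^2(\mu)$ be the function $x\mapsto\sigma(w\cdot x)$. The loss is
$$L(\theta)=\Big\|\sum_{i=1}^ma_i\phi(w_i)-\sum_{j=1}^ra_j^*\phi(w_j^*)\Big\|^2,\qquad\theta\in\Omega=(W\times[-R,R])^m,$$
where $W\subset\mathbb R^d$ is a compact convex body. The $w_j^*$ are distinct interior points of $W$, and $0<|a_j^*|<R$. We write $\vartheta_i=(w_i,a_i)$ and $\vartheta_j^*=(w_j^*,a_j^*)$.

**Assumption A.** *The map $\phi$ is smooth, and the vectors $\partial^\alpha\phi(w)$, for $w\in W$ and $\alpha\in\mathbb N^d$, are linearly independent.*

**Remark 3.1.** Suppose that $\mu$ has full support and finite moments, and that $\sigma$ is smooth with derivatives of polynomial growth. Then Assumption A holds if $\sigma^{(n)}(0)\ne0$ for all $n\ge0$. Indeed, differentiating a linear relation at $x=0$ gives a finitely supported distribution in $w$ that annihilates all polynomials, so the relation is trivial. This covers the sum of a softplus and a sigmoid used by Şimşek et al.

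A *group* of $n$ atoms is a list of weights $a_i\in\mathbb R$ and positions $u_i\in\mathbb R^d$. We measure it by its moments:
$$M(a,u)=\max_{\alpha\in\{0,\dots,n-1\}^d}\Big|\sum_ia_iu_i^\alpha\Big|.$$
Given $\bar\theta\in\Omega$, we regard the students and teachers as atoms, the teachers having weights $-a_j^*$. The *groups of $\bar\theta$* collect the atoms whose positions coincide at $\bar\theta$.

**Lemma 3.1.** *(a) For a smooth Hilbert-valued map $\psi$ and bounded positions, $\|\sum_ia_i\psi(u_i)\|\lesssim M(a,u)$. (b) Near $\bar\theta$, the function $\sqrt L$ is comparable to the largest value of $M$ over the groups of $\bar\theta$.*

**Definition 3.1.** Let all weights and coordinates range over $[-1,1]$.

- $V_n(\varepsilon)$ is the volume of $\{M\le\varepsilon\}$.
- For $n\ge2$, $S_n(\varepsilon)$ is the slice $a_1=1$ of this set, and $H_n(\varepsilon)=H_n^{(2)}(\varepsilon)$ is the volume of the slice.
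- $H_n^{(3)}(\varepsilon)$ is the volume of the part of $S_n(\varepsilon)$ where at least three weights have modulus at least $\gamma$. Here $\gamma>0$ is an arbitrary constant.

Rescaling by the largest weight gives
$$\operatorname{vol}\{M\le\varepsilon,\ |a|_\infty\ge t_0\}=2n\int_{t_0}^1t^{n-1}H_n(\varepsilon/t)\,dt.\tag1$$

**Lemma 3.2.** *Near a zero $\bar\theta$ of $L$, the volume of $\{L\le\varepsilon^2\}$ is at most a constant times a product with one factor per group. For a group of $n$ atoms, the factor can be taken to be*

- *$V_n(C\varepsilon)$ if the group contains no teacher;*
- *$H_n(C\varepsilon)$ if one of its weights is nonzero at $\bar\theta$, in particular if it contains a teacher;*
- *$H_n^{(3)}(C\varepsilon)$ if three of its weights are nonzero at $\bar\theta$.*

**Proposition 3.3.** *Let $k\in\{2,3\}$ and $n\ge k$. The bound*
$$H_n^{(k)}(\varepsilon)\lesssim\varepsilon^{1+kd/2+l}$$
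*holds (a) for all integers $0\le l\le n-k$ with $l<d/2$, and (b) for $l=n-k$ if $n\le2^{\lfloor(d-1)/4\rfloor}$.*

Conversely, a nearly cancelling pair together with $n-2$ weights of size $O(\varepsilon)$ shows that $H_n\gtrsim\varepsilon^{n+d-1}$.

For larger groups we work with exponents. By fact (F1) in the Appendix,
$$V_n=\varepsilon^{z(n)+o(1)},\qquad H_n=\varepsilon^{e(n)+o(1)}.$$
Set $z(0)=0$. The *cost* of placing $h$ spare neurons in the group of a teacher is
$$c(h)=e(h+2)-(d+1),\qquad\text{with increments}\quad\Delta_h=c(h)-c(h-1).$$
These numbers depend only on $d$. We will need their shape but not their values.

**Proposition 3.4.**

*(i) $z(n)=\min\{n,e(n)\}$ for $n\ge2$.*

*(ii) The sequence $z$ is concave, nondecreasing and unbounded. For every integer $k\ge1$, we have $z(n)\le dn/k+\binom{k-1+d}{d}$.*

*(iii) The sequence $c$ is subadditive and nondecreasing, with $c(0)=0$, $c(1)=1$ and $c\le z$.*

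In particular $0\le\Delta_h\le1$. Taking $k=\lceil n^{1/(d+1)}\rceil$ gives $z(n)=O(n^{d/(d+1)})$, so $e(n)=z(n)$ for large $n$. Hence, for large $h$, the sequence $\Delta_h$ is positive, nonincreasing and $O(h^{-1/(d+1)})$.

Our paths move whole groups as if they were single neurons.

**Definition 3.2.** Fix a small $\rho>0$ and draw $(a,u)$ uniformly from $S_{k+1}(\varepsilon)$. The ***composite neuron*** of size $k$ with parameters $(w,b)$ consists of the neurons
$$\big(w+\rho(u_i-u_1),\,-ba_i\big),\qquad2\le i\le k+1.$$

By Lemma 3.1(a), it reproduces the output and any fixed moment of the neuron $(w,b)$ up to $O(\varepsilon)$. If $|b|\gtrsim1$, integrating out $u_1$ shows that its density is $\lesssim1/H_{k+1}(\varepsilon)$.

## 4. Exchange Times in Overparameterized Networks

Fix $\delta>0$ smaller than one third of every $|a_j^*|$ and of every distance between two $w_j^*$. The first student *represents teacher $j$* on the set
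$$A_j=\{\theta\in\Omega:\ |w_1-w_j^*|\le\delta,\ |a_1-a_j^*|\le\delta\}.$$
The ***exchange time*** is $\tau_{\rm ex}=\tau(A_1,A_2)$.

**Theorem 4.1.** *For every $h\ge1$, we have $Z=\varepsilon^{r(d+1)+c(h)+o(1)}$ and*
$$\tau_{\rm ex}\le\beta^{\,d/4-\Delta_h/2+o(1)}.$$

The proof thickens the path of Şimşek et al. into a tube. The next three theorems address whether this tube is the fastest route.

### 4.1 Mild overparameterization

**Theorem 4.2.** *Let $h\ge1$ satisfy $h<d/2$ or $h+2\le2^{\lfloor(d-1)/4\rfloor}$. Then*
$$\tau_{\rm ex}\asymp\beta^{(d-2)/4},\qquad\tau_{\rm rel}\gtrsim\beta^{(d-2)/4}.$$

In this regime the spare neurons are nearly silent most of the time. An exchange requires $r+1$ neurons to be active at once, and the remaining neurons cannot lower the exponent of this event.

### 4.2 A critical width

**Theorem 4.3.** *There is an $h_*\le8^d$, depending only on $d$, such that for $h=h_*$*
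$$\tau_{\rm ex}\lesssim\beta^{\sqrt{d/2}+3/2}.$$

This exponent is smaller than $(d-2)/4$ for $d\ge21$. At this width, a crowd of spare neurons gathered at a teacher has nearly the same volume exponent as a silent crowd. The gathered crowd cancels the error made while weight passes between two students. It then dissolves and forms again at another teacher.

### 4.3 Vast overparameterization

**Theorem 4.4.** *If $h$ is large enough in terms of $r$ and $d$, then*
$$\tau_{\rm ex}=\beta^{\,d/4-\Delta_h/2+o(1)},\qquad\tau_{\rm rel}\ge\beta^{(d+1-\Delta_h-\Delta_{h-1})/2-o(1)}.$$
*The two exponents tend to $d/4$ and $(d+1)/2$ as $h\to\infty$.*

The crowd now stays at one teacher. An exchange must take a neuron out of it, which costs more than activating a silent neuron. Moving the whole crowd is slower still.

**Remark 4.1.** The proofs use $L$ only up to constant factors. The four theorems therefore hold for every smooth loss comparable to $L$ on $\Omega$.

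## 5. Conclusion & Discussion

Although the global minima manifold is connected at every width $m>r$, the time needed to traverse it depends strongly on the width. For $d\ge21$, the exchange exponent is constant over an exponentially long range, then drops, and finally exceeds its initial value.

Theorem 4.3 is only an upper bound, and our bounds on $\tau_{\rm rel}$ are only lower bounds. The exact exponent between the mild and vast regimes remains open. We have treated isotropic noise and scalar outputs, and we have not tracked how the constants depend on $d$ and $m$. Minibatch noise vanishes at zero loss and would need a different analysis.

## References

- Aoyagi, M., Watanabe, S. Resolution of singularities and the generalization error with Bayesian estimation for layered neural network. *IEICE Trans.*, 2005.
- Bochnak, J., Coste, M., Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
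- Bovier, A., den Hollander, F. *Metastability: A Potential-Theoretic Approach*. Springer, 2015.
- Comte, G., Lion, J.-M., Rolin, J.-P. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, 2000.
- Diaconis, P., Stroock, D. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.*, 1991.
- Di Carlo, L., Goddard, C., Schwab, D. Entropic confinement and mode connectivity in overparameterized neural networks. Preprint, 2025.
- E, W., Vanden-Eijnden, E. Towards a theory of transition paths. *J. Stat. Phys.*, 2006.
- Gong, Y., He, N., Shen, Z. Poincaré inequality for local log-Polyak–Łojasiewicz measures. Preprint, 2025.
- Kobialka, J., et al. On the interplay of priors and overparametrization in Bayesian neural network posteriors. arXiv:2603.22030, 2026.
- Kuditipudi, R., et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.
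- Kurumadani, Y. Upper bounds for local learning coefficients of three-layer neural networks. arXiv:2603.12785, 2026.
- Lin, Z., Li, P., Wu, L. Exploring neural network landscapes: star-shaped and geodesic connectivity. arXiv:2404.06391, 2024.
- Nguyen, Q. On connected sublevel sets in deep learning. *ICML*, 2019.
- Pawłucki, W. Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.*, 1984.
- Rousseau, J., Mengersen, K. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *JRSS B*, 2011.
- Rügamer, D. On the epistemic uncertainty of overparametrized neural networks. arXiv:2605.25234, 2026.
- Şimşek, B., et al. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. *ICML*, 2021.
- Watanabe, S. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
- Zhang, L., Zhang, Y., Luo, T. Geometry and local recovery of global minima of two-layer neural networks at overparameterization. arXiv:2309.00508, 2023.
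- Zwanzig, R. Diffusion past an entropy barrier. *J. Phys. Chem.*, 1992.

# Appendix

Section A proves the results of Section 3, and Section B proves the four theorems.

We use semialgebraic choice and the uniform bound on the number of components in a semialgebraic family (Bochnak et al., 1998), together with two further facts.

- **(F1)** The volume of a uniformly bounded semialgebraic family $X_\eta$ either vanishes for small $\eta$ or is asymptotic to $C\eta^\lambda|\log\eta|^k$ as $\eta\to0$ (Comte et al., 2000).
- **(F2)** Let $g$ be a semialgebraic function on $(0,\eta_0]\times Q$, where $Q$ is a cube. After shrinking $\eta_0$ and $Q$, either $g=0$ or $g=\eta^sU(\eta^{1/p},y)$. Here $s\in\mathbb Q$, $p\in\mathbb N$, and $U$ is analytic and nowhere zero near $[0,\eta_0^{1/p}]\times Q$. This is Puiseux's theorem with parameters (Pawłucki, 1984). In particular, a bounded $g$ then has bounded derivatives in $y$ and in $\log\eta$.

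## A. Volumes of Groups

### A.1 Moments and local volumes

*Proof of Lemma 3.1.* Apply Newton interpolation to $\psi$ in each coordinate, with the corresponding coordinates of $u_1,\dots,u_n$ as nodes, repetitions allowed. The result has degree less than $n$ in each variable and agrees with $\psi$ at every $u_i$. Its coefficients are continuous in $u$, because divided differences are. Expanding it around any point $w$ gives
$$\sum_ia_i\psi(u_i)=\sum_\alpha\psi_\alpha(u)\sum_ia_i(u_i-w)^\alpha,\qquad\psi_\alpha(w,\dots,w)=\frac{\partial^\alpha\psi(w)}{\alpha!}.$$
Bounded translations change $M$ by a bounded factor, so (a) follows.

For (b), apply this identity with $\psi=\phi$ to each group, around its common position. The vectors $\psi_\alpha$ from all groups are linearly independent at $\bar\theta$, and hence uniformly so nearby. ∎

*Proof of Lemma 3.2.* By Lemma 3.1(b), each group satisfies $M\lesssim\varepsilon$, and different groups involve different variables. For a group without a teacher, center the positions and divide the weights by $R$. This gives the factor $V_n$. If the largest weight stays away from zero, (1) gives the factor $H_n$.

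For a group with a teacher, introduce two auxiliary variables: multiply all weights by $s\in[1/(2R),1/R]$, and translate the teacher to $v\in[-\frac12,\frac12]^d$. The resulting map is injective with Jacobian bounded below. On its image, $M\lesssim\varepsilon$ and $|a|_\infty\gtrsim1$, so (1) applies again. These rescalings preserve the property that three weights stay away from zero, which gives the factor $H_n^{(3)}$. ∎

### A.2 Proof of Proposition 3.3

By symmetry we may assume $1=a_1\ge|a_2|\ge\dots\ge|a_n|$. The zeroth moment forces $|a_2|\ge1/(2n)$. For $D=1,2,4,\dots$, call *level $D$* the part of the set where $\max(\varepsilon,|a_{k+1}|)\in[D\varepsilon,2D\varepsilon)$, with the convention $a_{n+1}=0$.

**One coordinate.** For fixed $a$, let $P(a)$ be the volume of those $x\in[-1,1]^n$ that satisfy the moment constraints of a single coordinate. We claim that on level $D$, for every $0<\nu<1/2$,
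$$P(a)\lesssim\varepsilon^{k/2}D^{-\nu}.\tag2$$

The first moment gives $P\lesssim\varepsilon$. If $n\ge3$, choose $i<j\le3$ with $a_ia_j\ge0$. Replace the variable $x_i$ by the first moment, which ranges over $[-\varepsilon,\varepsilon]$; the Jacobian is $|a_i|\gtrsim1$. The second moment is then quadratic in $x_j$, with leading coefficient $a_j(a_i+a_j)/a_i$ of modulus at least $|a_3|$. Hence $P\lesssim\varepsilon(\varepsilon/|a_3|)^{1/2}$. This proves (2) for $k=2$, and also for $k=3$ with $D=1$.

Now let $k=3$ and $D>1$. We have
$$(a_1+a_2+a_4)+(a_1+a_3+a_4)-(a_2+a_3+a_4)=2+a_4\ge1,$$
so some $i<j\le3$ satisfy $|a_i+a_j+a_4|\ge1/3$. Eliminate $x_i$ as before. The quadratic part of the second moment in $(x_j,x_4)$ is
$$a_jx_j^2+a_4x_4^2+(a_jx_j+a_4x_4)^2/a_i.$$
Its determinant $a_ja_4(a_i+a_j+a_4)/a_i$ has modulus $\asymp|a_4|$. Its matrix is bounded, with second column $O(|a_4|)$. The eigenvalues therefore satisfy $|\lambda_1|\asymp1$ and $|\lambda_2|\asymp|a_4|$.

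After a rotation, the constraint reads $|\lambda_1(X-X_0)^2+g(Y)|\le\varepsilon$, where $g$ is quadratic with leading coefficient $\lambda_2$ and $|Y|\le2$. For fixed $Y$, the admissible $X$ have measure
$$\lesssim\min(\varepsilon^{1/2},\varepsilon|g|^{-1/2})\le\varepsilon^{1/2}(\varepsilon/|g|)^\nu.$$
Factoring $g$ over $\mathbb C$ shows that $\int_{-2}^2|g|^{-\nu}\lesssim|a_4|^{-\nu}$. This proves (2).

**Part (a).** The zeroth moment confines $a_2$ to an interval of length $2\varepsilon$. The weights on level $D$ thus have volume $\lesssim\varepsilon(D\varepsilon)^{n-k}\le\varepsilon(D\varepsilon)^l$. Applying (2) to all $d$ coordinates bounds the volume of the level by a multiple of $\varepsilon^{1+kd/2+l}D^{l-\nu d}$. This is summable for $\nu$ close to $1/2$.

**Part (b).** Let $d_1=\lfloor(d-1)/4\rfloor$, and let $v_i$ consist of the first $d_1$ coordinates of $u_i$. We use these coordinates to confine the weights. If $k=3$, we fix $a_3$ and integrate over it last.

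For each $j>k$, choose measurably a multi-affine polynomial $f_j$ that vanishes at $v_1,\dots,v_{j-1}$ and whose largest coefficient has modulus one. It exists because $j-1<2^{d_1}$. The constraints
$$\Big|\sum_{i\ge j}a_if_j(v_i)\Big|\lesssim\varepsilon\qquad(j>k)$$
are triangular in the weights. Together with the zeroth moment, they confine $(a_2,a_{k+1},\dots,a_n)$ to a volume
$$\lesssim\varepsilon^{1+n-k}\prod_{j>k}\min\big(D,|f_j(v_j)|^{-1}\big).$$

For $0<\zeta<1$, each minimum is at most $D^\zeta|f_j(v_j)|^{\zeta-1}$. The integral of $|f_j|^{\zeta-1}$ over the cube is uniformly bounded. This follows by induction on the number of variables from
$$\int_{-1}^1|xf+g|^{\zeta-1}dx\lesssim\max(|f|,|g|)^{\zeta-1}.$$
Integrating over $v_n,\dots,v_{k+1}$, in this order, leaves $\varepsilon^{1+n-k}D^{n\zeta}$ up to a constant.

Next, $(v_1,\dots,v_k)$ lies in a set of volume $\lesssim(D\varepsilon)^{kd_1/2}$ that does not depend on the variables already integrated. To see this, take one coordinate and put $y_i=x_i-x_2$. If $k=2$, then $y_1=O(D\varepsilon)$. If $k=3$, the quantities
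$$1+a_2+a_3,\qquad y_1+a_3y_3,\qquad y_1^2+a_3y_3^2$$
are all $O(D\varepsilon)$, and hence so is $a_2a_3y_3^2$. Thus $|y_3|\lesssim\sqrt{D\varepsilon}$ and $|y_1+a_3y_3|\lesssim D\varepsilon$, as required.

Finally, apply (2) to the remaining $d-d_1$ coordinates. The level has volume
$$\lesssim\varepsilon^{1+kd/2+n-k}\,D^{\,kd_1/2+n\zeta-\nu(d-d_1)}.$$
Since $3d_1<d-d_1$, this is summable for small $\zeta$ and $\nu$ close to $1/2$. ∎

### A.3 Parameterizing a typical group

We do not know which configurations dominate $H_n$ for large $n$. The next two lemmas parameterize them nonetheless.

**Lemma A.1.** *Let $X_\eta\subset[-1,1]^N$ be a semialgebraic family of volume $\eta^{\lambda+o(1)}$, and let $\zeta>0$. For small $\eta$ there is a map $[0,1]^N\to X_\eta$, semialgebraic in $(\eta,y)$, with coordinates*
$$f_i(\eta,y_1,\dots,y_{i-1})+\eta^{\ell_i}y_i,\qquad\ell_i\in\mathbb Q_{\ge0},\quad\textstyle\sum_i\ell_i\le\lambda+\zeta.$$

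*Proof.* We use induction on $N$, the case $N=0$ being trivial. Let $X_\eta^\ell\subset[-1,1]^{N-1}$ be the set of points whose fiber contains a closed interval of length $\eta^\ell$. Fix a positive rational $\zeta'\le\zeta/2$, and let $\ell$ run over $\zeta',2\zeta',\dots,J\zeta'$, where $J\zeta'>\lambda$. The fibers have boundedly many components, so
$$\operatorname{vol}X_\eta\lesssim\eta^{J\zeta'}+\sum_\ell\eta^{\ell-\zeta'}\operatorname{vol}X_\eta^\ell.$$
By (F1), some $X^\ell_\eta$ has volume exponent at most $\lambda-\ell+\zeta'$. Apply the induction hypothesis to it with slack $\zeta/2$, and choose the left endpoint of the interval semialgebraically. ∎

**Lemma A.2.** *Let $n\ge2$ and $\zeta>0$. There are a cube $Q$ and, for $0<\eta\le\eta_0$, maps*
$$Q\ni(y,\xi,\omega)\mapsto\big(u(y),\,x(y,\xi),\,b(y,\xi,\omega)\big)\in[-1,1]^{dn}\times[-1,1]^d\times[-1,1]^n$$
*of the triangular form in Lemma A.1, with the following properties.*

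1. *The sum $E$ of all the exponents $\ell_i$ is at most $e(n+1)+\zeta$. The derivatives of the map in $(y,\xi,\omega)$ and in $\log\eta$ are bounded.*
2. *The moments of $N=[x]+\sum_ib_i[u_i]$ with $\alpha\in\{0,\dots,n+2\}^d$ are $O(\eta)$, and so are their derivatives in $(\xi,\omega)$.*
3. *Let $\kappa$ be the sum of the $d$ exponents belonging to $x$. For some $s\in[0,1]$,*
$$\kappa\ge d(1-s),\qquad E-\kappa\ge s\,e(n)+(1-s)n.\tag3$$

*Proof.* Apply Lemma A.1 to $S_{n+1}(\eta)$, with $x$ the position of the atom of weight one. The listed moments are $O(\eta)$ by Lemma 3.1(a). Applying (F2) to the coordinates, and to these moments divided by $\eta$, gives properties 1 and 2.

Put
$$\varsigma(u)=\max\Big\{\eta,\ \min_{|a|_\infty=1}M(a,u)\Big\}\in[\eta,1].$$
By (F2), we may assume that $\varsigma\asymp\eta^s$ on $Q$ for some $s\in[0,1]$. Let $K(u)=\{a\in[-1,1]^n:M(a,u)\le\varsigma(u)\}$. By homogeneity,
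$$|a|_\infty\le2\ \text{ and }\ M(a,u)\le2\eta\quad\Longrightarrow\quad a\in(2\eta/\varsigma)K(u).\tag4$$

Multiply the measure $N$ by one coordinate of the function $v\mapsto v-x$. This removes the atom at $x$ and leaves weights to which (4) applies. Hence $|b_i|\,|u_i-x|\lesssim\eta^{1-s}$ for all $i$. Some $|b_i|$ is at least $1/(2n)$, so $x$ lies within $O(\eta^{1-s})$ of some $u_i$. For fixed $u$, the points $x$ fill a volume $\asymp\eta^\kappa$. This proves the first inequality.

Now fix $u$ and $x$. The difference of two admissible vectors $b$ satisfies (4). Integrating over the $u$ in the image of our map gives
$$\int\operatorname{vol}K(u)\,du\gtrsim\eta^{E-\kappa-n(1-s)}.$$
The convex set $K(u)$ contains a point $a^0$ with $|a^0|_\infty=1$. It therefore contains $\frac34a^0+\frac14K(u)$, on which $|a|_\infty\ge\frac12$. By (1), the integral above is $\lesssim H_n(C\eta^s)$. This proves the second inequality. ∎

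### A.4 Proof of Proposition 3.4

**(i)** This follows from (1) with $t_0=0$.

**(ii)** Let $\psi(u)$ be the vector of all monomials up to a sufficiently high degree, and let $G$ be the Gram matrix of $\psi(u_1),\dots,\psi(u_n)$. Put
$$g_n(u)=\det(I+\varepsilon^{-2}G)^{-1/2},\qquad J_n=\int_{[-1,1]^{dn}} g_n\,du,\qquad J_0=1.$$
Up to a constant, $g_n$ is the volume of the ellipsoid $|a|^2+\varepsilon^{-2}a^\top Ga\le1$. Since $a^\top Ga\asymp M^2$ by Lemma 3.1(a), we have $J_n\asymp V_n$.

The Hadamard–Fischer inequality for principal minors gives
$$g_{n+1}(u,x,y)\,g_{n-1}(u)\ge g_n(u,x)\,g_n(u,y).$$
Divide by $g_{n-1}$, integrate, and apply the Cauchy–Schwarz inequality. This yields $J_{n+1}J_{n-1}\ge J_n^2$, so $z$ is concave. Being nonnegative with $z(0)=0$, it is also nondecreasing and subadditive.

To see that $z$ is unbounded, split $k^2$ atoms into $k$ blocks of size $k$. The function $g_{k^2}$ is at most the $g_k$ of each block, and hence at most their geometric mean. Moreover $g_k\le\varepsilon^k\prod_{i<j}|x_i-x_j|^{-1}$, where $x_i$ is the first coordinate of $u_i$. The $k$-th root of this product is integrable, so $z(k^2)\ge k$.

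For the upper bound, place all atoms within $\varepsilon^{1/k}$ of the origin, which takes a volume $\asymp\varepsilon^{dn/k}$. Moments of total degree at least $k$ are then $O(\varepsilon)$. The others are $O(\varepsilon)$ whenever $a$ lies within $\varepsilon$ of their common kernel, which has codimension at most $\binom{k-1+d}{d}$.

**(iii)** Proposition 3.3(a) and the bound $H_n\gtrsim\varepsilon^{n+d-1}$ give $c(0)=0$ and $c(1)=1$. Adjoining a nearly cancelling pair to a group gives $H_{n+2}(C\varepsilon)\gtrsim H_2(\varepsilon)V_n(\varepsilon)$, so $c\le z$.

For subadditivity, draw a point uniformly from the part of $S_n(\varepsilon)$ where $|a_n|\ge1/(2n)$. By symmetry, this part has at least a fraction $1/n$ of the volume. Replace the last atom by a composite neuron of size $n'-1$, and halve all positions. The result lies in $S_{n+n'-2}(C\varepsilon)$.

The joint density of the result and the replaced atom is $\lesssim1/(H_nH_{n'})$. The zeroth and first moments of the composite neuron determine the replaced atom up to $O(\varepsilon)$. Integrating out that atom gives
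$$H_{n+n'-2}(C\varepsilon)\gtrsim\varepsilon^{-(d+1)}H_n(\varepsilon)H_{n'}(\varepsilon),$$
which is the subadditivity of $c$.

Finally, adding the two inequalities in (3) gives
$$e(n+1)+\zeta\ge s\,e(n)+(1-s)(n+d)\ge e(n).$$
Since $\zeta$ is arbitrary, $c$ is nondecreasing. ∎

## B. Exchange Times

### B.1 Proof of Theorem 4.1

Consider a zero of $L$ with $h_j+1$ students in the group of teacher $j$, and $h_0$ students in groups without a teacher. Thus $h_0+\dots+h_r=h$. By Lemma 3.2 and the subadditivity of $z$, the local volume is at most $\varepsilon^{r(d+1)+c(h)+X-o(1)}$, where the *excess* is
$$X=z(h_0)+\sum_{j=1}^rc(h_j)-c(h).\tag5$$
Proposition 3.4(iii) gives $X\ge0$, so Lemma 2.2 bounds $Z$ from above. For the matching lower bound, place a composite neuron of size $h+1$ at any one teacher, and composite neurons of size one at the others.

We now construct a random path. Let students $2,\dots,m$ form independent composite neurons at the teachers, of size $h$ at the first and of size one at the others. Their joint density is $\lesssim1/\mathcal V$, where
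$$\mathcal V=\varepsilon^{(r-1)(d+1)}H_{h+1}(\varepsilon).$$

For each $j\in\{1,2\}$, independently draw $\xi$ uniformly from a small ball and $q$ uniformly from $[1-2\delta',1-\delta']$, where $\delta'=\delta/(2R)$. For $t\in[\varepsilon,1]$, put $v=\sqrt{\varepsilon/t}\,\xi$. Give the first student and the $j$-th composite neuron the respective parameters
$$\big(w_j^*+(1-qt)v,\ qt\,a_j^*\big),\qquad\big(w_j^*-qt\,v,\ (1-qt)a_j^*\big).$$
The terms of first order in $v$ cancel, so $\sqrt L\lesssim\varepsilon+t|v|^2\lesssim\varepsilon$. This leg stays in $\Omega$, reaches $A_j$ at $t=1$, and has speed $\lesssim1/t$.

For fixed $t$, the map from $q$, $\xi$ and the initial students $2,\dots,m$ to $\theta$ is triangular, with Jacobian $\asymp t(\varepsilon/t)^{d/2}$. The leg therefore contributes
$$\lesssim\mathcal V^{-1/2}\varepsilon^{-d/4}\int_0^1t^{d/4-3/2}dt$$
to the integral in Lemma 2.1. The last integral is finite because $d\ge3$.

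Join the two points at $t=\varepsilon$ by a segment. Along it, $a_1=O(\varepsilon)$ and the other students stay within $O(\varepsilon)$ of their initial values, so $L\lesssim\varepsilon^2$. Condition on the pair $(q,\xi)$ of the farther endpoint. The remaining map is triangular with Jacobian $\asymp\varepsilon$, so the segment contributes $\lesssim(\varepsilon\mathcal V)^{-1/2}$. Altogether,
$$\tau_{\rm ex}\lesssim\varepsilon^{-d/2}Z/\mathcal V.\tag6$$
Since $Z/\mathcal V=\varepsilon^{\Delta_h+o(1)}$, the theorem follows. ∎

### B.2 Proof of Theorem 4.2

For $n\le h+2$, Proposition 3.3 gives
$$H_n\asymp\varepsilon^{n+d-1},\qquad H_n^{(3)}\lesssim\varepsilon^{n+d-1}\varepsilon^{d/2-1},$$
and (1) then gives $V_n\lesssim\varepsilon^n$. Lemmas 3.2 and 2.2 yield $Z\lesssim\varepsilon^{r(d+1)+h}$. The reverse bound comes from placing $r$ students within $\varepsilon$ of the teachers and giving the others weights of size at most $\varepsilon$. The same sets show that $\pi(A_1),\pi(A_2)\gtrsim1$. Now (6) gives $\tau_{\rm ex}\lesssim\varepsilon^{1-d/2}$.

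For the lower bounds, let $F$ be a smooth function of $\vartheta_1$ that equals one on $A_1$. Let it vanish outside the set defined like $A_1$ with $3\delta/2$ in place of $\delta$; in particular, it vanishes on $A_2$. At a zero of $L$ with exactly $r$ active students, either $a_1=0$ or $\vartheta_1$ is a teacher neuron. So $F$ is locally constant there.

Every other zero has two active students in the group of one teacher, or an active student in a group without a teacher. Lemma 3.2 supplies an extra factor $\varepsilon^{d/2-1}$ in the first case and $\varepsilon^{d-1}$ in the second. By Lemma 2.2, $\mathcal E(F)\lesssim\varepsilon^{d/2-1}$. Since $\operatorname{Var}_\pi F\ge\pi(A_1)\pi(A_2)\gtrsim1$, both lower bounds follow. ∎

### B.3 Proof of Theorem 4.3

**Choice of the width.** The sequence $n+d-e(n)$ equals one at $n=2$ and has increments in $[0,1]$. Proposition 3.4(ii) with $k=2d$ gives $z(n)\le n/2+8^d/4$. For $n>8^d/2$ we thus have $e(n)<n$, and the sequence exceeds $d$. Hence there is an $n\le8^d/2+1$ with
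$$\sqrt{2d}\le n+d-e(n)<\sqrt{2d}+1.\tag7$$
Set $h_*=n+1$, and apply Lemma A.2 with a small $\zeta$. From (3), (7) and $E\le e(n)+1+\zeta$ we obtain
$$\kappa\le1+\zeta+(1-s)(e(n)-n)\le1+\zeta+\frac\kappa d\big(d-\sqrt{2d}\big).$$
Therefore
$$2\kappa\le(1+\zeta)\sqrt{2d}.\tag8$$

**The path.** Divide the students other than the first into $r$ *leaders*, one per teacher, and a *crowd* of $n$. We construct a leg at teacher $j\in\{1,2\}$. During this leg, the other leaders rest at uniform random points within $\varepsilon$ of their teachers.

Draw $y,\xi_0,\xi_1,\xi,\omega$ independently and uniformly from the corresponding factors of $Q$, and fix $\omega_0$ in the last factor. Independently draw uniform variables $q_1\in[1-\delta',1]$ and $q_2\in[-\frac12,-\frac14]$. For $\eta\in[\varepsilon,\eta_0]$, put
$$t=\varepsilon/\eta,\qquad\xi_2=\xi_0+t(\xi-\xi_0),\qquad\omega_2=\omega_0+t(\omega-\omega_0).$$
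Suppressing $\eta$ and $y$ from the notation, consider the signed measure
$$tq_1N(\xi_1,\omega_0)+(1+tq_2)N(\xi_2,\omega_2)-N(\xi_0,\omega_0).$$
By property 2 of Lemma A.2, it has $M\lesssim t\eta=\varepsilon$. Its $n+3$ atoms are:

- weight $tq_1$ at $x(\xi_1)$, assigned to the first student;
- weight $1+tq_2$ at $x(\xi_2)$, assigned to leader $j$;
- weight $-1$ at $x(\xi_0)$, assigned to teacher $j$;
- weights $t(q_1+q_2)b_i(\xi_0,\omega_0)+O(t\operatorname{diam}Q)$ at the $u_i$, assigned to the crowd.

After shrinking $Q$, the crowd weights have modulus at most $t$. Multiply all weights by $a_j^*$, and move the atoms by $v\mapsto w_j^*+\rho(v-x(\xi_0))$ with $\rho$ small. We obtain a path in $\Omega$, on which $L\lesssim\varepsilon^2$ by Lemma 3.1(a). Its speed with respect to $\log\eta$ is bounded, and it reaches $A_j$ at $\eta=\varepsilon$.

**The density.** For fixed $\eta$, consider the map
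$$(y,\xi_0,\xi_1,\xi,q_1,q_2,\omega)\mapsto\big(u,\,x(\xi_0),\,x(\xi_1),\,x(\xi_2),\,tq_1,\,1+tq_2,\,\text{crowd weights}\big).$$
It is triangular and injective, with Jacobian $\asymp\eta^{E+2\kappa}t^{n+d+2}$. Moving the atoms and integrating out the bounded variable $x(\xi_0)$ changes the density bound by a constant factor. Since $\eta t=\varepsilon$ and $\eta,t\le1$, the density of $\theta$ is
$$\lesssim\varepsilon^{-(r-1)(d+1)-\lambda},\qquad\lambda=\max(E+2\kappa,\ n+d+2).$$

Take independent legs for $j=1,2$, and join their endpoints at $\eta=\eta_0$ by a segment. At both endpoints, the leaders are within $O(\varepsilon)$ of their teachers and all other weights are $O(\varepsilon)$. So $L\lesssim\varepsilon^2$ on the segment. Conditioning on the farther endpoint shows that the density bound persists.

By Theorem 4.1, $Z=\varepsilon^{(r-1)(d+1)+e(n+3)+o(1)}$. Lemma 2.1 therefore gives $\tau_{\rm ex}\le\varepsilon^{e(n+3)-\lambda-o(1)}$. Since $e$ is nondecreasing, (7) and (8) give, for small $\zeta$,
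$$\lambda-e(n+3)\le\max\big(\zeta+2\kappa,\ n+d+2-e(n)\big)<\sqrt{2d}+3.$$
The strict inequality absorbs the $o(1)$. ∎

### B.4 Proof of Theorem 4.4

Choose an integer $B$ with $z(B)>(r+1)(d+1)+1$. By Proposition 3.4, all sufficiently large $h$ satisfy:

- $h\ge(r+1)B$ and $h-B>m/2$;
- $e(n)=z(n)$ for $n\ge h-B$;
- $z(h+2)-z(h-B)\le\frac12$.

**Zeros of small excess.** Consider a zero whose excess (5) satisfies $X\le d+1$. Since $z-(d+1)\le c\le z$,
$$\sum_{j=0}^rz(h_j)\le z(h)+(r+1)(d+1).$$
Let $y=h-\max_jh_j$, so that $h-y\ge B$. If also $y\ge B$, subadditivity and concavity bound the left side below by
$$z(h-y)+z(y)\ge z(h-B)+z(B),$$
which contradicts the choice of $B$. Thus $y<B$, and there are two cases.

*The largest entry is $h_0$.* Then
$$X\ge d+1-\big[z(h+2)-z(h-y)\big]+\min(y,1)\ge d+1-\Delta_h-\Delta_{h-1}.\tag9$$

*The largest entry is $h_g$ with $g\ge1$.* Then $c(h_g)-c(h)\ge-\frac12$. We improve (5) in two situations, using the other factors in Lemma 3.2.

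- If a group without a teacher has an active student, we may replace $z(h_0)$ by $e(2)=d+1$. The improved excess is at least $d$.
- If another teacher $j$ has two active students, Proposition 3.3(a) lets us replace $c(h_j)$ by $d/2+\min(h_j-1,1)$. The improved excess is $d/2-\Delta_h$ if $y=1$, and at least $d/2+\frac12$ if $y\ge2$.

**The relaxation time.** Let $K_g$ be the set of zeros at which more than $m/2$ students have $w_i=w_g^*$. These sets are compact and disjoint. Every zero outside their union satisfies the final bound in (9).

Choose a smooth $F$ equal to one near $K_1$ and to zero near the other $K_g$. Lemma 2.2 gives
$$\mathcal E(F)\le\varepsilon^{d+1-\Delta_h-\Delta_{h-1}-o(1)}.$$
The construction that bounds $Z$ from below in B.1, with $\rho$ small, shows that every neighborhood of every $K_g$ has probability $\varepsilon^{o(1)}$. Thus $\operatorname{Var}_\pi F=\varepsilon^{o(1)}$, and the bound on $\tau_{\rm rel}$ follows.

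**The exchange time.** Let $K_g'\subset K_g$ be the compact set on which at most $r-1$ students have both $a_i\ne0$ and $w_i\ne w_g^*$. These students must be exact copies of the other teachers. By the two cases above, every zero outside $\bigcup_gK_g'$ has excess, or improved excess, at least $d/2-\Delta_h$.

On $K_g'$, the first student sits at $w_g^*$, is silent, or equals a teacher neuron. The sets
$$C_1=A_1\cup\{\theta\in K_1':\vartheta_1\ne\vartheta_2^*\},\qquad C_0=A_2\cup\bigcup_{g\ne1}\{\theta\in K_g':\vartheta_1\ne\vartheta_1^*\}$$
are therefore compact and disjoint, and together they contain every $K_g'$.

Take a smooth $F$ equal to one near $C_1$ and to zero near $C_0$. It is admissible for $\tau_{\rm ex}$, and Lemma 2.2 gives $\mathcal E(F)\le\varepsilon^{d/2-\Delta_h-o(1)}$. Hence $\tau_{\rm ex}\ge\beta^{d/4-\Delta_h/2-o(1)}$, which matches Theorem 4.1. The limits of the two exponents follow from $\Delta_h\to0$. ∎
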